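\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}}

\title{When Super-linearization of Polynomial Systems\\ Survives Cascades and Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belabbas and Chen showed that a polynomial system is super-linearizable if every cycle of its weighted dependency graph has a constant product of weights. We show that this condition is exactly what makes super-linearizability survive interconnection. A polynomial system satisfies it after a linear change of variables if and only if every directed network of diffusively coupled copies of the system is super-linearizable. The proof rests on a theorem about cascades: if a polynomial control system with $n$ states is super-linearizable when each input is generated by a chain of $n$ integrators, then it remains so when driven by any super-linearizable polynomial system. The number of integrators does not depend on the degree of the system and is optimal within a factor of two. We also give a linear-algebra algorithm for the network property.
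\end{abstract}

\section{Introduction}

Representing a nonlinear flow as the projection of a linear one is an idea of Koopman~\cite{Koopman} and Carleman~\cite{Carleman}. When a linear system of finite dimension suffices, the nonlinear system is called {\em super-linearizable}. For a polynomial system
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
Belabbas and Chen~\cite{BC} found a sufficient condition, which we call the {\em cycle condition}: in the graph with edge weights $\partial f_j/\partial x_i$, the product of the weights around each cycle is constant. Their proof attaches the strong components of the graph in stages, each stage being driven by a system that has already been super-linearized.

We ask which systems can be attached in this way. Being super-linearizable is not enough. Consider
\begin{equation}\label{eq:ex}
\begin{cases}
\dot x_1=x_2+x_1^2+u\\
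\dot x_2=-2x_1(x_2+x_1^2).
\end{cases}
\end{equation}
With $p:=x_2+x_1^2$, we have $\dot x_1=p+u$ and $\dot p=2ux_1$. For $u=0$ the system is thus linear in the coordinates $(x_1,p)$, and super-linearizable. Now let $u$ be the state of the system $\dot u=0$. Then $x_1^{(2k)}=(2u)^kx_1$ for all $k$. These derivatives are linearly independent, so the three-dimensional cascade is not super-linearizable.

We characterize the polynomial control systems for which such a failure never occurs, and show that a single cascade, with a chain of $n$ integrators, detects it. As a consequence we obtain an exact converse to the theorem of~\cite{BC}. Up to a linear change of variables, the cycle condition is necessary and sufficient for all directed diffusive networks of copies of~\eqref{eq:sys} to be super-linearizable. No genericity is assumed, either of $f$ or of the coupling.

The closest earlier results are the following. Harshana and Belabbas~\cite{HB} used~\eqref{eq:ex}, with $u=0$, to show that polynomial changes of variables do not preserve the cycle condition. Iacob, T\'oth and Schoukens~\cite{ITS} constructed exact finite Koopman embeddings for feedback-free interconnections of linear blocks and static polynomial maps. Belabbas~\cite{B26} proved that a control-affine polynomial system has a bilinear realization by polynomial observables containing the state if and only if {\em every} element of its Lie algebra is locally finite; see~\cite{KS} for related conditions on smooth systems. Such a realization does not settle our question, since~\eqref{eq:ex} has one, given by the polynomials of degree at most two in $(x_1,p)$. Our method also yields a criterion for these realizations that involves {\em one} vector field instead of the whole Lie algebra. The triangular forms that we arrive at are familiar from the realization theory of finite Volterra series~\cite{Brockett,Crouch}. What is new is that one autonomous cascade forces them.

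Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the proofs and an algorithm, and Section~\ref{sec:outlook} lists what remains open.

\step{Terminology and notation used.} All systems are polynomial, with real coefficients. The Lie derivative $\cL_f p:=\frac{\partial p}{\partial x}f$ is a derivation of $\R[x]$. A derivation is {\em locally finite} if each element lies in a finite-dimensional invariant subspace, and {\em locally nilpotent} if each element is annihilated by some power of it. A {\em polynomial change of variables} is a polynomial map with a polynomial inverse. Cycles include self-loops. For a multi-index $\alpha$, we write $|\alpha|$ for the sum of its entries. We set $\deg 0:=-\infty$.

\section{Statement of the Results}\label{sec:results}

We first recall the two notions from~\cite{BC} that we need.

\begin{definition}[Super-linearization]
System~\eqref{eq:sys} is {\em super-linearizable} if there are a map $p:\R^n\to\R^r$ and an affine system on $\R^{n+r}$ with the following property. For every $x_0$, the first $n$ entries of the solution starting at $(x_0,p(x_0))$ form the solution of~\eqref{eq:sys} starting at $x_0$.
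\end{definition}

We state the second notion for a system with inputs,
\begin{equation}\label{eq:control}
\dot x=F(x,u)=\sum_\alpha u^\alpha F_\alpha(x),\qquad x\in\R^n,\quad u\in\R^m.
\end{equation}

\begin{definition}[Cycle condition]
The {\em weighted dependency graph} of~\eqref{eq:control} has nodes $v_1,\ldots,v_n$. It has an edge $v_iv_j$, of weight $\partial F_j/\partial x_i$, whenever this polynomial is nonzero. The system satisfies the {\em cycle condition} if the product of the weights around each cycle depends neither on $x$ nor on $u$.
\end{definition}

Theorem~1 of~\cite{BC} says that a system without inputs that satisfies the cycle condition is super-linearizable.

Given a finite digraph $H$, the {\em network} of copies of~\eqref{eq:sys} on $H$ has a state $x^a\in\R^n$ at each node $a$, and obeys
\begin{equation}\label{eq:network}
\dot x^a=f(x^a)+\sum_{b\,:\,ba\text{ is an edge of }H}(x^b-x^a).
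\end{equation}
Let $H_r$ be the tree formed by $r$ disjoint directed paths, on $n$ nodes each, together with an edge from the last node of each path to a common root.

\begin{theorem}\label{thm:network}
For a polynomial vector field $f$ on $\R^n$, the following are equivalent:
\begin{enumerate}
\item System~\eqref{eq:sys} satisfies the cycle condition after a linear change of variables.
\item The network~\eqref{eq:network} is super-linearizable for every finite digraph $H$.
\item The network~\eqref{eq:network} is super-linearizable for every tree $H_r$, $r\geq1$.
\item The system $\dot x=f(x)+u$, $u^{(n)}=0$, with state $(x,u,\dot u,\ldots,u^{(n-1)})$, is super-linearizable.
\end{enumerate}
\end{theorem}

We derive this theorem from a result on general cascades.

\begin{definition}[Drivers]
A {\em driver} is a system $\dot w=g(w)$ with a polynomial output $u=h(w)\in\R^m$. Its {\em cascade} with~\eqref{eq:control} is the autonomous system $\dot w=g(w)$, $\dot x=F(x,h(w))$. A {\em test driver} is one of the form
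\begin{equation}\label{eq:test}
\dot w=Sw+b,\quad u=Cw,\qquad\text{with}\quad
\operatorname{rank}\begin{bmatrix}C\\ CS\\ \vdots\\ CS^{n-1}\end{bmatrix}=nm.
\end{equation}
\end{definition}

The rank condition says that $u(0),\ldots,u^{(n-1)}(0)$ can be chosen freely. The {\em chain of $k$ integrators} is the driver $u^{(k)}=0$, with state $w=(u,\ldots,u^{(k-1)})$. For $k=n$ it is a test driver. So is a generator of $\lceil n/2\rceil$ sinusoids per input, with distinct positive frequencies.

\begin{definition}[Lift]
A {\em lift} of~\eqref{eq:control} is a system $\dot z=A(u)z$, with $A$ a polynomial matrix, together with a vector $z(x)$ of polynomials whose span contains $1,x_1,\ldots,x_n$, such that $\frac{\partial z}{\partial x}F(x,u)=A(u)z(x)$.
\end{definition}

For control-affine systems, having a lift is the same as having a bilinear realization in the sense of~\cite{B26}. Set $X_\alpha:=\cL_{F_\alpha}$. Let $\fg$ be the Lie algebra generated by the $X_\alpha$, and $\fn$ its ideal generated by those with $\alpha\neq0$. We call~\eqref{eq:control} {\em strongly accessible at a point} if the vector fields of $\fn$ span $\R^n$ there.

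\begin{theorem}\label{thm:cascade}
For a polynomial system~\eqref{eq:control}, the following are equivalent:
\begin{enumerate}
\item Its cascade with some test driver is super-linearizable.
\item Its cascade with every super-linearizable driver is super-linearizable.
\item It has a lift that satisfies the cycle condition.
\end{enumerate}
If the system is strongly accessible at some point, these are also equivalent to:
\begin{enumerate}
\item[4.] It satisfies the cycle condition after a polynomial change of the variables $x$.
\end{enumerate}
\end{theorem}

The same argument gives two further criteria.

\begin{corollary}\label{cor:more}
Let $\delta$ be the Lie derivative along the cascade of~\eqref{eq:control} with the chain of $n$ integrators.
\begin{enumerate}
\item System~\eqref{eq:control} has a lift if and only if the polynomials $\delta^kx_i$, for $k\geq0$ and $1\le i\le n$, have bounded degree in $x$.
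\item Suppose that for every input that is a polynomial in $t$ of degree less than $n$, all solutions of~\eqref{eq:control} are polynomials in $t$. Then the same holds for polynomial inputs of any degree.
\end{enumerate}
\end{corollary}

Finally, the number $n$ of integrators is optimal for $n=2,3$, and within a factor of two in general.

\begin{proposition}\label{prop:lower}
Let $n\geq2$ and $k:=\lceil n/2\rceil$. There is a polynomial system with $n$ states and one input whose cascade with $k$ integrators is super-linearizable, and whose cascade with $k+1$ integrators is not.
\end{proposition}

\section{Proofs and an Algorithm}\label{sec:proofs}

\subsection{Proof of the Theorems}

We begin with two known facts, both essentially contained in~\cite{BC}.

\begin{lemma}\label{lem:basic}
System~\eqref{eq:sys} is super-linearizable if and only if $\cL_f$ is locally finite. System~\eqref{eq:control} satisfies the cycle condition if and only if its variables can be grouped into blocks $x_{(1)},\ldots,x_{(q)}$ so that
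\begin{equation}\label{eq:tri}
\dot x_{(j)}=A_jx_{(j)}+\varphi_j(x_{(1)},\ldots,x_{(j-1)},u),\qquad 1\le j\le q,
\end{equation}
with constant matrices $A_j$ and polynomial maps $\varphi_j$.
\end{lemma}

\begin{proof}
By the Cayley--Hamilton theorem, all solutions of an affine system are annihilated by $\chi(d/dt)$ for one nonzero polynomial $\chi$. A super-linearization thus gives $\chi(\cL_f)x_i=0$ for all $i$, and local finiteness follows from the Leibniz rule. Conversely, one obtains $p$ by completing $1,x_1,\ldots,x_n$ to a basis of a finite-dimensional invariant subspace.

Each edge within a strong component lies on a cycle, and a product of nonzero polynomials is constant only if every factor is. Ordering the strong components topologically therefore gives~\eqref{eq:tri}. Conversely, each cycle of~\eqref{eq:tri} stays within one block.
\end{proof}

Note that local finiteness passes to invariant subalgebras and to quotients, and is unaffected by polynomial changes of variables.

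The next proposition is the core of the paper. The time derivatives of $x_i$ along a cascade are combinations of the polynomials $X_{\alpha_1}\cdots X_{\alpha_\ell}x_i$. Because the driver has finite dimension, terms of high degree might cancel in these combinations. We show that, for a test driver, a uniform degree bound on the combinations holds for each term separately.

For $\varepsilon\in\{0,1\}$, let $\deg_\varepsilon$ be the degree on $\R[w,x]$ in which each $x_i$ has weight $1$ and each $w_j$ has weight $\varepsilon$.

\begin{proposition}\label{prop:key}
Let $\delta$ be the Lie derivative along the cascade of~\eqref{eq:control} with a test driver. Suppose that $\deg_\varepsilon\delta^kx_i\leq d$ for all $i$ and all $k\geq0$, where $d$ is an integer. Then, for all $i$ and all sequences $\alpha_1,\ldots,\alpha_\ell$,
\begin{equation}\label{eq:bound}
\deg\left(X_{\alpha_1}\cdots X_{\alpha_\ell}x_i\right)+\varepsilon\left(|\alpha_1|+\cdots+|\alpha_\ell|\right)\leq d.
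\end{equation}
\end{proposition}

We use the following results from commutative algebra. Let $\cA_0$ be a finitely generated domain over a field $K$ of characteristic zero, of transcendence degree $n+1$, and let $\cA$ be its integral closure in its field of fractions.
\begin{enumerate}
\item[(F1)] The $K$-algebra $\cA$ is finitely generated, and is the intersection of its localizations $\cA_P$ at primes $P$ of height one. Each $\cA_P$ is a discrete valuation ring whose residue field has transcendence degree $n$ over $K$ \cite[Chs.~11 and~13]{Eisenbud}.
\item[(F2)] A derivation of the field of fractions, not necessarily $K$-linear, that preserves $\cA_0$ also preserves $\cA$ (Seidenberg~\cite{Seidenberg}).
\end{enumerate}
The second step below is a nonlinear counterpart of the lattice stabilization argument of G\'erard and Levelt~\cite{GL} for linear systems with a regular singularity.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
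We encode the degree bound in a ring $\cA$, and show that $\cA$ is preserved by more derivations than its construction suggests.

\step{Step 1: The ring $\cA$.} Let $K:=\R(w)$, let $s$ be a new variable, and set
$$
\cB:=K[s,sx_1,\ldots,sx_n]\ \subset\ \cR:=K[s,s^{-1},x].
$$
Then $\cB$ is a polynomial ring over $K$, and a polynomial $p\in\R[x]$ satisfies $s^jp\in\cB$ if and only if $\deg p\le j$. Define
\begin{align*}
y_{ik}&:=s^d\,(\delta^kx_i)(s^{-\varepsilon}w,x),\\
\Delta&:=(Sw+s^\varepsilon b)\cdot\frac{\partial}{\partial w}+\sum_\alpha (Cw)^\alpha s^{-\varepsilon|\alpha|}X_\alpha .
\end{align*}
The derivation $\Delta$ of $K(s,x)$ annihilates $s$. The substitution $w\mapsto s^{-\varepsilon}w$ intertwines $\delta$ with $\Delta$, as one checks on $w$ and $x$. Hence $\Delta y_{ik}=y_{i,k+1}$.

By hypothesis, each $y_{ik}$ is a polynomial over $K$ of degree at most $d$ in $s,sx_1,\ldots,sx_n$. The $K$-algebra $\cA_0$ generated by $s$ and all the $y_{ik}$ is therefore finitely generated and contained in $\cB$. It is preserved by $\Delta$, because $\Delta K\subseteq K[s]$. Since $y_{i0}=s^dx_i$, we have $\cA_0[s^{-1}]=\cR$.

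Let $\cA$ be the integral closure of $\cA_0$. Then $\cA\subseteq\cB$, since $\cB$ is integrally closed, and $\Delta\cA\subseteq\cA$ by (F2). If $s\notin P$, then $\cA_P$ contains $\cR$. Thus (F1) gives
\begin{equation}\label{eq:cap}
\cA=\cR\cap\bigcap_{P\ni s}\cA_P,
\end{equation}
where $P$ ranges over the primes of height one that contain $s$.

\step{Step 2: Derivatives of order less than $n$ suffice.} Fix such a prime $P$. Let $\cO:=\cA_P$, with uniformizer $\pi$ and residue field $\kappa$. A bar denotes the residue in $\kappa$.

Any derivation $\eta$ of $\cO$ with $\eta s=0$ induces a derivation $\bar\eta$ of $\kappa$. Indeed, write $s=c\pi^l$ with $c$ a unit and $l\geq1$. Differentiating gives $\eta\pi=-\pi\,\eta c/(lc)\in\pi\cO$. In particular $\bar\Delta$ is defined, and $\bar\Delta K\subseteq K$.

For $j\geq 0$, let $\kappa_j$ be the field of elements of $\kappa$ that are algebraic over $K(\bar y_{ik}:1\le i\le n,\ k<j)$. Differentiating minimal polynomials shows that $\bar\Delta\kappa_j\subseteq\kappa_{j+1}$. Suppose that $\kappa_j=\kappa_{j+1}$. This field is then preserved by $\bar\Delta$ and contains the $\bar y_{i0}$, so it contains all the $\bar y_{ik}$. Since $\cA$ is integral over $\cA_0$, it equals $\kappa$. If instead $\kappa_j\neq\kappa_{j+1}$, the transcendence degree increases. As $\kappa$ has transcendence degree $n$ over $K$, we conclude that $\kappa_n=\kappa$.

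We can thus choose $t_1,\ldots,t_n$ among the $y_{ik}$ with $k<n$ whose residues form a transcendence basis of $\kappa$ over $K$. Nonzero polynomials in the $t_j$ are units of $\cO$. Hence the field $K':=K(t_1,\ldots,t_n)$ lies in $\cO$, and $\kappa$ is algebraic over its image.

\step{Step 3: Some translations of $w$ preserve $\cA$.} For a constant vector $\xi$, write $\partial_\xi:=\xi\cdot\partial/\partial w$. Set $N_j:=\bigcap_{l<j}\ker CS^l$, so that $N_0$ is the whole state space of the driver. We claim that $\partial_\xi\cA\subseteq\cA$ for $\xi\in N_{n-1}$. Since $\partial_\xi$ preserves $\cR$, it suffices by~\eqref{eq:cap} to show that it preserves each ring $\cO$ of Step~2.

By induction on $k$, $\delta^kx_i$ is a polynomial in $x$ and $Cw,\ldots,CS^{k-1}w$. Hence $\partial_\xi$ annihilates the $y_{ik}$ with $k<n$, and so $\partial_\xi K'\subseteq K'$. Because $\cO$ is a localization of a finitely generated $K$-algebra and $\partial_\xi K\subseteq K$, the derivation $\eta:=\pi^\nu\partial_\xi$ preserves $\cO$ for some $\nu\geq0$. Take the least such $\nu$, and suppose that $\nu\geq1$. Since $\eta s=0$, the derivation $\bar\eta$ is defined. It vanishes on the image of $K'$, and therefore on the algebraic extension $\kappa$. This means that $\eta\cO\subseteq\pi\cO$, which contradicts the minimality of $\nu$. The claim follows.

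\step{Step 4: All translations of $w$ preserve $\cA$.} Let $1\leq j\leq n-1$. For $\xi\in N_j$ we have $C\xi=0$, and hence
$$
[\partial_\xi,\Delta]=\partial_{S\xi}.
$$
Given $\zeta\in N_{j-1}$, the rank condition in~\eqref{eq:test} provides $\xi\in N_j$ with $CS^j\xi=CS^{j-1}\zeta$. Then $\zeta-S\xi\in N_j$. Thus $N_{j-1}\subseteq N_j+SN_j$. By descending induction on $j$, every $\partial_\xi$ preserves $\cA$.

\step{Step 5: Conclusion.} Since the entries of $Sw+s^\varepsilon b$ lie in $\cA$, the first term of $\Delta$ preserves $\cA$. So does the second, which is the value at $u=Cw$ of
$$
E(u):=\sum_\alpha u^\alpha s^{-\varepsilon|\alpha|}X_\alpha.
$$
As $C$ has rank $m$, iterated brackets of $E(Cw)$ with the $\partial_\xi$ produce all partial derivatives of $E$ at $u=Cw$. By Taylor's formula, each coefficient $s^{-\varepsilon|\alpha|}X_\alpha$ of $E$ is a $K$-linear combination of these derivatives, and so preserves $\cA$. Applying these coefficients to $s^dx_i\in\cA$ gives
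$$
s^{\,d-\varepsilon(|\alpha_1|+\cdots+|\alpha_\ell|)}\,X_{\alpha_1}\cdots X_{\alpha_\ell}x_i\in\cA\subseteq\cB,
$$
which is~\eqref{eq:bound}.
\end{proof}

We next pass from a triangular lift to triangular coordinates. The lemma below is an algebraic version of Crouch's canonical form~\cite{Crouch}; we prove it because we need to know when the coordinates are linear. We use the slice theorem~\cite[Sec.~1.3]{Essen}: if $Z$ is a locally nilpotent derivation of a commutative $\R$-algebra $R$ and $Zy=1$, then $R$ is the polynomial ring $(\ker Z)[y]$.

\begin{lemma}\label{lem:coord}
Let $\fg$ be a Lie algebra of derivations of a nonzero commutative $\R$-algebra $R$, and $\fn$ a finite-dimensional nilpotent ideal of $\fg$. Suppose that each element of $R$ is annihilated by all sufficiently long products of elements of $\fn$, and that only constants are annihilated by $\fn$. Then $R$ is a polynomial ring in blocks of variables $y_{(1)},\ldots,y_{(q)}$ such that, for $X\in\fg$,
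$$
Xy_{(j)}=A_j(X)\,y_{(j)}+\varphi_{j,X}(y_{(1)},\ldots,y_{(j-1)}).
$$
Here $\varphi_{j,X}$ is polynomial, and $A_j(X)$ is a constant matrix that vanishes for $X\in\fn$. If $R=\R[x]$ and $\fn$ contains all the $\partial/\partial x_i$, the new variables can be taken linear in $x$.
\end{lemma}

\begin{proof}
We argue by induction on $\dim\fn$.

\step{Base case $\fn=0$:} Then $R=\R$, and there is nothing to prove.

\step{Inductive step:} Let $Z_1,\ldots,Z_k$ be a basis of the center of $\fn$, which is a nonzero ideal of $\fg$. Let $R_j$ be the common kernel of $Z_1,\ldots,Z_j$, with $R_0=R$. Each $R_j$ is preserved by $\fn$. For $j=0,\ldots,k$, we construct $y_1,\ldots,y_j$ such that $R$ is the polynomial ring $R_j[y_1,\ldots,y_j]$ and $Z_i=\partial/\partial y_i$ for $i\le j$.

Suppose this is done for some $j<k$, and let $Z:=Z_{j+1}$. If $Z$ vanished on $R_j$, we would have $Z=\sum_{i\leq j}c_iZ_i$ with $c_i\in R$. Then $0=[X,Z]=\sum_i(Xc_i)Z_i$ for all $X\in\fn$. The $c_i$ would be constants, contradicting linear independence. Thus $ZR_j$ is a nonzero subspace preserved by $\fn$. It contains a nonzero element annihilated by $\fn$, and hence contains $1$. Choose $y_{j+1}\in R_j$ with $Zy_{j+1}=1$, and replace each $y_i$, $i\le j$, by the finite sum $\sum_{l\ge0}(-y_{j+1})^lZ^ly_i/l!$. The matrix $(Z_iy_{i'})_{i,i'\leq j+1}$ is now the identity, and repeated use of the slice theorem completes the construction.

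We take $(y_1,\ldots,y_k)$ as the last block. For $X\in\fg$, the derivative $Z_iXy_{i'}=[Z_i,X]y_{i'}$ is a constant, which is zero if $X\in\fn$. So $Xy_{i'}$ is a constant linear combination of $y_1,\ldots,y_k$ plus an element of $R_k$, as required. The algebra $R_k$ is preserved by $\fg$, and the restriction of $\fn$ to it has smaller dimension. The induction hypothesis gives the other blocks.

If $\fn$ contains all the $\partial/\partial x_i$, then the $Z_i$ have constant coefficients. We can then take $y_1,\ldots,y_k$ linear, and $R_k$ is a polynomial ring in complementary linear forms. The restriction of $\fn$ to $R_k$ again contains all partial derivatives, so the induction applies.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Item~2 implies item~1 because test drivers exist and are affine.

\step{$1\Rightarrow3$:} By Lemma~\ref{lem:basic}, the $\delta^kx_i$ span a finite-dimensional space, so Proposition~\ref{prop:key} applies with $\varepsilon=1$ and some $d$. For $j\geq0$, let $V_j$ be the span of the polynomials $X_{\alpha_1}\cdots X_{\alpha_\ell}x_i$ with $\ell\geq0$ and $|\alpha_1|+\cdots+|\alpha_\ell|\geq j$. Add the constants to $V_0$. By~\eqref{eq:bound}, $V_0$ is finite-dimensional and $V_{d+1}=0$. Moreover,
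$$
X_0V_j\subseteq V_j,\qquad X_\alpha V_j\subseteq V_{j+1}\quad\text{for }\alpha\neq0.
$$
Extend a basis of $V_d$ successively to bases of $V_{d-1},\ldots,V_0$, and call the result $z(x)$. This gives a lift of the form~\eqref{eq:tri}, whose diagonal blocks represent $X_0$ on the quotients $V_j/V_{j+1}$.

\step{$3\Rightarrow2$ and $4\Rightarrow2$:} Given a super-linearizable driver, choose a basis $p(w)$ of a finite-dimensional invariant subspace containing the entries of $w$ and $h(w)$. Then $\dot p=S'p$ and $h=C'p$ for constant matrices $S'$ and $C'$. The system
$$
\dot p=S'p,\qquad \dot z=A(C'p)z,
$$
in independent variables $(p,z)$, has the form~\eqref{eq:tri}. It is super-linearizable by~\cite[Theorem~1]{BC}. Substituting $p(w)$ and $z(x)$ maps $\R[p,z]$ onto $\R[w,x]$ and intertwines the Lie derivatives. Hence the cascade is super-linearizable. Under item~4, the same argument applies with the new coordinates in place of $z$.

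\step{$3\Rightarrow4$, assuming strong accessibility at a point:} Write the lift in the form~\eqref{eq:tri}. Let $U_j$ be the span of the entries of the first $j$ blocks of $z(x)$, with $U_0=0$. Comparing coefficients of $u^\alpha$ gives $X_0U_j\subseteq U_j$, and $X_\alpha U_j\subseteq U_{j-1}$ for $\alpha\neq0$. Hence $\fn U_j\subseteq U_{j-1}$. Since $U_q$ generates $\R[x]$, the action of $\fn$ on $U_q$ is faithful, so $\fn$ is finite-dimensional and nilpotent. By the Leibniz rule, each polynomial is annihilated by all sufficiently long products of elements of $\fn$. A polynomial annihilated by $\fn$ has zero gradient near the point of accessibility, and so is constant. Lemma~\ref{lem:coord} now puts~\eqref{eq:control} in the form~\eqref{eq:tri}.
\end{proof}

For $F(x,u)=f(x)+u$, the ideal $\fn$ contains all the $\partial/\partial x_i$. The proof above and the last assertion of Lemma~\ref{lem:coord} then give the following statement:
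\begin{enumerate}
\item[$(*)$] {\em If the cascade of $\dot x=f(x)+u$ with a test driver is super-linearizable, then $f$ satisfies the cycle condition after a linear change of variables.}
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Items~1 and~4 are equivalent by Theorem~\ref{thm:cascade} and~$(*)$, and item~2 contains item~3.

\step{$1\Rightarrow2$:} Applying the same linear change of variables at every node leaves the coupling in~\eqref{eq:network} unchanged. We may thus assume that $f$ has the form~\eqref{eq:tri}. Merging the $j$th blocks of all the nodes into one block puts the network in that form, so it is super-linearizable.

\step{$3\Rightarrow1$:} We show that sufficiently many paths together act on the root as a test driver.

Consider first one path, with state $\zeta=(x^1,\ldots,x^n)$ and last node $x^n$. It is super-linearizable, because $\R[\zeta]$ is an invariant subalgebra for the network on $H_1$. Choose polynomials $p=(p_1,\ldots,p_r)$ in $\zeta$, including the entries of $\zeta$, such that $1,p_1,\ldots,p_r$ is a basis of an invariant subspace. Then
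$$
\dot p=Sp+b,\qquad x^n=Cp
$$
for constant $S$, $b$ and $C$. For $k<n$, the $k$th time derivative of $x^n$ equals $x^{n-k}$ plus a polynomial in $x^{n-k+1},\ldots,x^n$. These $n$ derivatives therefore take all possible values. They also equal $CS^kp$ up to additive constants, so $(C,S)$ satisfies the rank condition in~\eqref{eq:test}.

Now consider the tree $H_r$, for this value of $r$. Let $\zeta^1,\ldots,\zeta^r$ be the states of its paths and $x$ the state of its root. With $w:=p(\zeta^1)+\cdots+p(\zeta^r)$, we have
\begin{equation}\label{eq:root}
\dot w=Sw+rb,\qquad \dot x=f(x)-rx+Cw.
\end{equation}
No nontrivial linear combination of the $p_i$ is constant. Hence the columns of $\frac{\partial p}{\partial\zeta}(\zeta)$ span $\R^r$ as $\zeta$ varies, and $r$ values of $\zeta$ suffice for this. The Jacobian matrix of $w$ thus has rank $r$ at some point, so the entries of $w$ and $x$ are algebraically independent.

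It follows that $\R[w,x]$ is a polynomial ring, and by~\eqref{eq:root} it is an invariant subalgebra for the network on $H_r$. Therefore~\eqref{eq:root}, viewed as a system on $\R^{r+n}$, is super-linearizable. By~$(*)$, the vector field $f(x)-rx$ has the form~\eqref{eq:tri} in some linear coordinates. So does $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
If there is a lift, then every $\delta^kx_i$ is a combination of the entries of $z(x)$ with coefficients in $\R[w]$, which bounds its degree in $x$. Conversely, suppose that these degrees are bounded. By Proposition~\ref{prop:key} with $\varepsilon=0$, the constants and the $X_{\alpha_1}\cdots X_{\alpha_\ell}x_i$ span a finite-dimensional space. Any basis of it gives a lift.

For the second item, the hypothesis says that the zero sets of the maps $\delta^kx$, $k\geq0$, cover the state space of the cascade. Countably many proper algebraic subsets cannot do so. Hence $\delta^kx=0$ identically for some $k$, and the cascade is super-linearizable. Setting $w=0$ gives $X_0^kx=0$, so $X_0$ is locally nilpotent. The lift built in the proof of Theorem~\ref{thm:cascade} therefore has nilpotent diagonal blocks. For any polynomial input, solving it block by block produces polynomials in $t$.
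\end{proof}

\subsection{The Number of Integrators}

The example below is the equation $y^{(n)}=u^{(k)}y$, rewritten so that no derivative of $u$ appears. The device is that of quasi-derivatives, used for differential operators with distributional coefficients~\cite{MS}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $E_{ab}$ be the $n\times n$ matrix units, and set
$$
J:=\sum_{a<n}E_{a,a+1},\qquad G_0:=E_{n1},\qquad G_{j+1}:=JG_j-G_jJ.
$$
The nonzero entries of $G_j$ lie in positions $(a,b)$ with $a-b=n-1-j$. Since $k\leq n-1$, the matrices $G_0,\ldots,G_{k-1}$ are nilpotent. For $j\leq k-2$ we have $G_jG_{j+1}=G_{j+1}G_j=0$, because $2n-3-2j\geq 2n+1-2k\geq n$. Consider the polynomial system
\begin{equation}\label{eq:lower}
\dot x=A(u)x,\qquad A(u):=e^{-uG_{k-1}}Je^{uG_{k-1}}.
\end{equation}

For a scalar function $c(t)$, the substitution $y=e^{cG_j}\tilde y$ turns $\dot y=(J+\dot c\,G_j)y$ into $\dot{\tilde y}=e^{-cG_j}Je^{cG_j}\tilde y$. If $j\leq k-2$, the last matrix equals $J+cG_{j+1}$, since $G_j$ and $G_{j+1}$ commute. Applying this for $j=0,\ldots,k-1$, we find that~\eqref{eq:lower} is equivalent to
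$$
\dot y=(J+u^{(k)}G_0)y,\qquad\text{where } y=Tx,\quad T:=e^{u^{(k-1)}G_0}\cdots e^{uG_{k-1}}.
$$
This is a polynomial change of variables for both cascades. With $k$ integrators, $u^{(k)}=0$ and the cascade becomes linear. With $k+1$ integrators, $u^{(k)}$ is a state variable that is constant in time. The derivatives $y_1^{(nl)}=(u^{(k)})^l\,y_1$, $l\geq0$, are then linearly independent, so the cascade is not super-linearizable.
\end{proof}

\begin{remark}
Constant inputs do not suffice in item~4 of Theorem~\ref{thm:network} either. Take $n=3$ and $k=2$ above, and let $f(v,x):=(0,A(v)x)$ on $\R^4$. Add constant states $(c,\tilde c)\in\R\times\R^3$ as inputs. Then $\ddot v=0$ and $\dot y=Jy+T\tilde c$, where $T$ depends on $v$ and $\dot v=c$. The cascade has the form~\eqref{eq:tri} in these variables, so it is super-linearizable. With two integrators, however, restricting to $\tilde c\equiv0$ gives the cascade of~\eqref{eq:lower} with three integrators, which is not super-linearizable. By Theorem~\ref{thm:cascade}, $f$ fails item~1 of Theorem~\ref{thm:network}.
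\end{remark}

\subsection{Algorithm for the Network Property}

By Theorem~\ref{thm:network}, the super-linearizability of all networks can be decided by linear algebra. The test parallels the triangularization of strongly nilpotent Jacobian matrices in~\cite{EH}.

\medskip\noindent{\bf Input:} A polynomial vector field $f$ on $\R^n$.
\step{Step 1:} Expand $\frac{\partial f}{\partial x}=M_0+\sum_{\beta\neq0}x^\beta M_\beta$, with constant matrices $M_\beta$.
\step{Step 2:} Set $W_0:=\R^n$. For $j=0,\ldots,n-1$, let $W_{j+1}$ be the smallest $M_0$-invariant subspace containing $M_\beta W_j$ for all $\beta\neq0$.

\medskip\noindent{\bf Output:} All networks~\eqref{eq:network} are super-linearizable if and only if $W_n=0$.

\medskip
To justify the output, note that the subspaces $W_j$ decrease. If $W_n=0$, then in a basis adapted to them the Jacobian matrix is block triangular with constant diagonal blocks. This is the form~\eqref{eq:tri}. Conversely, if $f$ has that form in some linear coordinates, then the first $j$ blocks of coordinates vanish on $W_j$, so $W_n=0$.

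As an illustration, take~\eqref{eq:ex} with $u=0$. The coefficient of $x_1$ in the Jacobian matrix is $\operatorname{diag}(2,-2)$, which is invertible. Thus $W_j=\R^2$ for all $j$. Although the system is super-linearizable, its network on some tree $H_r$ is not.

\section{Summary and Outlook}\label{sec:outlook}

For an isolated polynomial system, the cycle condition is only sufficient for super-linearization. We showed that it becomes necessary when super-linearizability is required to survive interconnection. For directed diffusive networks, it must hold after a linear change of variables. For cascades, it must hold for a lift and, if the system is strongly accessible at a point, after a polynomial change of variables. In both cases one cascade, with $n$ integrators, decides the matter.

Three questions remain. First, for $n\geq2$ the least number of integrators that works for all systems with $n$ states lies between $\lceil n/2\rceil+1$ and $n$, and we do not know it for $n\geq4$. Second, the tree used in the proof of Theorem~\ref{thm:network} has a size that depends on $f$, and one may ask whether a single digraph works for each $n$. Third, that proof uses the fact that the root does not act back on the paths. It does not identify the systems whose undirected networks are all super-linearizable.

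\begin{thebibliography}{99}

\bibitem{Koopman} B.~O. Koopman, ``Hamiltonian systems and transformation in Hilbert space,'' {\em Proc. Natl. Acad. Sci. USA}, vol.~17, pp.~315--318, 1931.

\bibitem{Carleman} T.~Carleman, ``Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires,'' {\em Acta Math.}, vol.~59, pp.~63--87, 1932.

\bibitem{BC} M.-A. Belabbas and X.~Chen, ``A sufficient condition for the super-linearization of polynomial systems,'' {\em Systems \& Control Letters}, vol.~179, 105588, 2023. arXiv:2301.04048.

\bibitem{HB} A.~Harshana and M.-A. Belabbas, ``On the invariance of super-linearization under polynomial automorphisms,'' arXiv:2503.13849, 2025.

\bibitem{ITS} L.~C. Iacob, R.~T\'oth, and M.~Schoukens, ``Exact finite Koopman embedding of block-oriented polynomial systems,'' arXiv:2507.15093, 2025.

\bibitem{B26} M.-A. Belabbas, ``Rigidity for Lie algebras of locally finite derivations,'' arXiv:2608.12567, 2026.

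\bibitem{KS} N.~Katayama and Y.~Susuki, ``On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems,'' arXiv:2611.20438, 2026.

\bibitem{Brockett} R.~W. Brockett, ``Volterra series and geometric control theory,'' {\em Automatica}, vol.~12, pp.~167--176, 1976.

\bibitem{Crouch} P.~E. Crouch, ``Dynamical realizations of finite Volterra series,'' {\em SIAM J. Control Optim.}, vol.~19, pp.~177--202, 1981.

\bibitem{Eisenbud} D.~Eisenbud, {\em Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{Seidenberg} A.~Seidenberg, ``Derivations and integral closure,'' {\em Pacific J. Math.}, vol.~16, pp.~167--173, 1966.

\bibitem{GL} R.~G\'erard and A.~H.~M. Levelt, ``Invariants mesurant l'irr\'egularit\'e en un point singulier des syst\`emes d'\'equations diff\'erentielles lin\'eaires,'' {\em Ann. Inst. Fourier}, vol.~23, pp.~157--195, 1973.

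\bibitem{Essen} A.~van den Essen, {\em Polynomial Automorphisms and the Jacobian Conjecture}. Birkh\"auser, 2000.

\bibitem{MS} K.~A. Mirzoev and A.~A. Shkalikov, ``Differential operators of even order with distribution coefficients,'' {\em Math. Notes}, vol.~99, pp.~779--784, 2016.

\bibitem{EH} A.~van den Essen and E.~Hubbers, ``Polynomial maps with strongly nilpotent Jacobian matrix and the Jacobian conjecture,'' {\em Linear Algebra Appl.}, vol.~247, pp.~121--132, 1996.

\end{thebibliography}

\end{document}
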